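# Sharp annealing conditions for social learning under graph constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider graph-constrained choice with reinforcement and noisy rewards. We show that the annealing scheme of Avrachenkov, Borkar, Moharir and Shah can lock onto any object, contrary to their main theorem. Almost sure optimality is recovered by annealing the reward alone and fixing the reinforcement exponent $\alpha$. For this scheme we find the critical logarithmic cooling speed and rates of convergence. A schedule that succeeds on every instance exists exactly when $\alpha<1$, and a regular one exists exactly when $\alpha\le 1/2$.

## I. Introduction

When agents choose in sequence and favour what is already popular, an early accident can decide the outcome. Avrachenkov, Borkar, Moharir and Shah [1] studied this effect when each choice must be adjacent, in a given graph, to the previous one. Such constraints arise when a platform recommends only related items, or when a robot can move only to nearby sites. They give object $j$ the weight $(\hat\mu_jx_j)^\alpha$, where $\hat\mu_j$ is its estimated reward and $x_j$ its relative frequency. Their main result (Theorem 4.2 of the arXiv version) asserts that if $\alpha\uparrow\infty$ slowly, the frequencies concentrate on the best objects almost surely.

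This assertion is false whenever some object is suboptimal (Theorem 4.1 below), so an improvement has to change the policy. We use the weights $\hat\mu_j^{\beta(n)}x_j^\alpha$, with $\alpha$ fixed and $\beta(n)\uparrow\infty$, and prove the following.

1. There is an explicit depth $d\in[0,\infty]$ that governs the schedule $\beta(n)=c\log n$ for $\alpha<1$. If $cd<1$, the share of suboptimal choices a.s. decays polynomially. If $cd>1$, it tends to one with positive probability.
2. For $\alpha\le1/2$, every schedule $\beta(n)=o(\log n)$ succeeds on every instance. For $\alpha<1/2$ and regular schedules of this kind, we find the decay exponent of every frequency.
3. For $1/2<\alpha<1$, regular schedules can fail however slow they are. Yet one schedule with rare, large jumps succeeds on every instance.
4. For $\alpha\ge1$, there is an instance on which every schedule fails.

We need only integrable noise, and we use neither the forced exploration nor the hyperbolicity assumption of [1]. In item 1 we leave open the case $cd=1$. The failure statement there also excludes finitely many values of $\alpha$ in $[1/2,1)$, depending on the instance.

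We compare briefly with related work. The choice process is a vertex reinforced random walk [2], [3]. Superlinear reinforcement is known to localize such walks [4] and to let an inferior colour win in an urn [5]. Theorem 4.1 shows that the exploration in [1] does not remove this effect. Separate exponents for popularity and quality are familiar from ant algorithms [6].

Our depth extends to reinforced walks the one introduced by Hajek [7] for simulated annealing. Relative frequencies in annealing without reinforcement were studied in [8], [9], and Shah [10] treats sub-Gaussian noisy rewards using running means. The closest work with self-interaction is that of Benaïm and Raimond [11]. For exponential reinforcement, they give a sufficient logarithmic cooling condition under which the frequencies follow a differential inclusion. Our weights vanish on the boundary of the simplex, and the outcome depends on the orders of magnitude of the vanishing frequencies.

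To track these orders we borrow from Connors and Kumar [12] the idea of balancing transitions across cuts. We apply it on random intervals on which no count doubles. Comparison of the local times of successive sites is also standard for reinforced walks on $\mathbb Z$, where the exponent $1/2$ appears as well [13], [14].

Section II sets up the model and Section III derives the basic estimates. Section IV contains the main results. Sections V and VI treat the complete graph and a three-node path. Three appendices complete the proofs.

| Key notation | |
|---|---|
| $S_i(n),\ x_i(n)$ | Count and relative frequency of object $i$ |
| $D,\ x_D(n)$ | Set of best objects and its total frequency |
| $h_i,\ \hat h_i(n),\ \underline h_i$ | Log-reward, its estimate, and the infimum of possible estimates |
| $\alpha,\ \beta(n)$ | Reinforcement exponent and inverse temperature |
| $M_{ij},\ \Lambda_{ij}$ | Number of transitions and its compensator |
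| $d$ | Depth, see (9) |

## II. Problem formulation

**Model:** The set of objects is $\mathcal V=\{1,\dots,m\}$. The $k$th choice of $i$ yields an observation $X_{i,k}$. The observations are independent, and for each $i$ they are identically distributed with finite mean $\mu_i>0$. Let $\xi(n)$ be the $n$th choice, $S_i(n)$ the number of choices of $i$ up to time $n$, and $x_i(n)=S_i(n)/n$. We start at $n=m$, with all counts equal to one and $\xi(m)$ given. Put
$$D=\{i:\mu_i=\max_j\mu_j\},\qquad x_D=\sum_{i\in D}x_i,$$
and assume $D\ne\mathcal V$.

Sample means can be negative, so we fix a floor $\lambda>0$ and consider instances with $\max_i\mu_i>\lambda$. Let $\hat\mu_i(n)$ be the larger of $\lambda$ and the mean of $X_{i,1},\dots,X_{i,S_i(n)}$. Set
$$\hat h_i(n)=\log\hat\mu_i(n),\qquad h_i=\log(\lambda\vee\mu_i),\qquad \underline h_i=\log(\lambda\vee\operatorname{ess\,inf}X_{i,1}).$$
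The maximizers of $h$ form the set $D$. Almost surely $\hat h_i(n)\ge\underline h_i$ for all $n$, and $\hat h_i(n)$ converges. The limit is $h_i$ if $S_i(n)\to\infty$.

**Graphical constraints:** The choice following $i$ lies in its neighbourhood $\mathcal N(i)$. As in [1], we assume:

**(A1)** *The graph is connected and undirected, and $i\in\mathcal N(i)$ for all $i$.*

Paths may repeat vertices and use loops.

**Selection policy:** A *schedule* is a deterministic nondecreasing sequence $1\le\beta(n)\to\infty$. Fix $\alpha\ge0$. Given the past and $\xi(n)=i$, the next choice is $j\in\mathcal N(i)$ with probability
$$p_{ij}(n)=\frac{\hat\mu_j(n)^{\beta(n)}x_j(n)^\alpha}{\sum_{k\in\mathcal N(i)}\hat\mu_k(n)^{\beta(n)}x_k(n)^\alpha}.\tag{1}$$
A schedule is *regular with speed $c\in[0,\infty)$* if $\beta(2n)-\beta(n)\to c\log2$. This implies $\beta(n)/\log n\to c$. Examples, for large $n$, are $c\log n$ with $c>0$, and $\log\log n$ with speed zero.

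We condition throughout on the table $(X_{i,k})$. For an interval $I$ of integers, let
$$M_{ij}(I)=\#\{t\in I:\xi(t)=i,\ \xi(t+1)=j\},\qquad \Lambda_{ij}(I)=\sum_{t\in I}\mathbb I\{\xi(t)=i\}\,p_{ij}(t).$$
Let $G_N$ be the event that
$$\tfrac12\Lambda_{ij}(I)-4\log n\le M_{ij}(I)\le2\Lambda_{ij}(I)+4\log n\tag{2}$$
for all $n\ge N$, all intervals $I\subset[N,2n)$ and all $i,j$. The next lemma holds for any policy and is proved in Appendix I.

**Lemma 2.1.** *Given any table and any history up to time $N$, the event $G_N$ has probability $1-O(1/N)$, uniformly. In particular, a.s. $G_N$ holds for all large $N$.*

## III. Convergence analysis

In this section $0\le\alpha<1$. All statements are deterministic consequences of (2).

**Lemma 3.1.** *Suppose that $G_N$ holds and that, for all $j$, we have $x_j(N)\ge e^{-B\beta(N)}$ and $|\hat h_j(t)|\le B$ for $N\le t<n$. Then $x_j(n)\ge e^{-C\beta(n)}$ for all $j$, where $C=C(m,\alpha,B)$.*

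*Proof.* Fix an edge $(i,j)$. On the part of $[N,n)$ where $2^k\le S_j<2^{k+1}$, we have $M_{ij}\le2^k$ and $p_{ij}\ge m^{-1}e^{-2B\beta(n)}(2^k/n)^\alpha$. By (2), this part contains at most
$$2me^{2B\beta(n)}(n/2^k)^\alpha(2^k+4\log n)$$
visits to $i$. Sum over $2^k\le S_j(n)$ and add $S_i(N)+1\le2e^{B\beta(n)}S_j(n)$. Using $x_j(n)\ge1/n$, we get
$$x_i(n)\le C_1e^{2B\beta(n)}\big(x_j(n)^{1-\alpha}+n^{\alpha-1}\log^2n\big)\le C_2e^{2B\beta(n)}x_j(n)^{(1-\alpha)/2}.$$
Iterate this along simple paths from a vertex with $x_i(n)\ge1/m$. ∎

A *block* is an interval $[2^k,2^{k+1})$. An *epoch* is a maximal subinterval of a block on which $\lfloor\beta\rfloor$ and all the $\lfloor\log_2S_j\rfloor$ are constant. For a given epoch, $n$ denotes its first time and $\Delta_j$ the number of visits to $j$ in it. Other quantities are evaluated at time $n$. Since no count doubles, $\Delta_j\le S_j$.

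For the rest of the section, assume that the hypotheses of Lemma 3.1 hold and that each $\hat h_j$ oscillates by $o(1)$ on an epoch. This is true on almost every path as $n\to\infty$, with random $N$ and $B$. In Appendix III it will hold uniformly in $n\ge N$ as $N\to\infty$, and the errors below are then uniform too. The estimates also apply to initial segments of epochs.

By Lemma 3.1, each count doubles $O(b)$ times in the part of a block where $\lfloor\beta\rfloor=b$. That part therefore contains $O(b)$ epochs. Summing over $b$ gives, for fixed $a>0$:
$$\Delta_j\le ne^{-a\beta}\text{ in all epochs of }[2^k,2^{k+1})\ \Longrightarrow\ \sum_{\text{these epochs}}\Delta_j=O\big(2^k\beta(2^k)e^{-a\beta(2^k)}\big).\tag{3}$$

Fix a reference vertex $v$ and define
$$\tau=\frac{\log n}{\beta},\quad \tau'=\frac{\log(n/\log n)}{\beta},\quad s_j=-\frac{\log x_j}{\beta},\quad z_j=h_v-\hat h_j+\alpha s_j,\quad z_j^*=\min_{k\in\mathcal N(j)}z_k.$$
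Then $0\le s_j\le\tau$, and the weights in (1) are proportional to $e^{-\beta z_j}$. Define $u_j\in(-\infty,\infty]$ by
$$\Delta_j=n\,e^{-\beta(u_j+z_j+z_j^*)}.\tag{4}$$
From $\Delta_j\le S_j$ and $z_j^*\le z_j$ we obtain
$$s_j\le u_j+z_j+z_j^*,\qquad u_j\ge-2z_j.\tag{5}$$
If the visits were proportional to the stationary law of the frozen chain, all the $u_j$ would agree up to $o(1)$. The next lemma says that they do agree across any edge that carries enough traffic.

**Lemma 3.2.** *For every edge $(i,j)$,*
$$u_i\ge\min\{u_j,\ \tau'-z_i-z_j\}-o(1).\tag{6}$$

*Proof.* Put $w_a=e^{-\beta z_a}$ and $\ell_a=ne^{-\beta u_a}$. During the epoch, the logarithm of each weight in (1) changes by $O(1)+o(\beta)$. So there is $1\le\theta=e^{o(\beta)}$ such that, on every edge,
$$\theta^{-1}\ell_aw_aw_b\le\Lambda_{ab}\le\theta\,\ell_aw_aw_b.\tag{7}$$

Let $\Gamma=8\theta^2$ and suppose that $\ell_i>\Gamma^m\ell_j$. One of the $m$ open intervals $(\Gamma^{-q-1}\ell_i,\Gamma^{-q}\ell_i)$, $0\le q<m$, contains no $\ell_a$. For this $q$ let $A=\{a:\ell_a\ge\Gamma^{-q}\ell_i\}$. Then $i\in A$ and $j\notin A$, and $\ell_b\le\ell_a/\Gamma$ whenever $a\in A$ and $b\notin A$.

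Let $F$ be the sum of $\ell_aw_aw_b$ over the edges $(a,b)$ leaving $A$. By (2) and (7), the walk leaves $A$ at least $F/(2\theta)-4m^2\log n$ times. It enters $A$ at most $F/(4\theta)+4m^2\log n$ times. Exits and entries differ by at most one, so $F\le36m^2\theta\log n$. In all cases, therefore,
$$\ell_i\le\max\{\Gamma^m\ell_j,\ 36m^2\theta\log n/(w_iw_j)\}.$$
Taking logarithms gives (6). ∎

**Corollary 3.3.** *If $\beta(n)=o(\log n)$, then all counts tend to infinity, and $u_i\ge\min\{u_j,1\}-o(1)$ for all $i,j\in\mathcal V$.*

*Proof.* By Lemma 3.1, $s$ and $z$ are bounded, while $\tau,\tau'\to\infty$. Apply (6) along a path from $i$ to $j$. ∎

## IV. 'Annealed' dynamics

We begin with the policy of [1], which is
$$p_{ij}(n)=(1-\varepsilon(n))\frac{(\hat\mu_j(n)x_j(n))^{\alpha(n)}}{\sum_{k\in\mathcal N(i)}(\hat\mu_k(n)x_k(n))^{\alpha(n)}}+\frac{\varepsilon(n)}{|\mathcal N(i)|}.\tag{8}$$
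Here $\hat\mu_j$ is the plain sample mean, with any convention when a mean or a count is not positive. The hypotheses of [1] imply those of the next theorem. In particular, they require $1-\varepsilon(n+1)/\varepsilon(n)=o(1/n)$.

**Theorem 4.1.** *Suppose $\alpha(n)\to\infty$, $0<\varepsilon(n)\downarrow0$ and $\varepsilon(2n)/\varepsilon(n)\to1$. Under (8), $\mathbb P(x_v(n)\to1)>0$ for every $v\in\mathcal V$.*

The proof is in Appendix II. The gap in [1] is that the limiting fixed point equation compares only the objects in the support of the limit. Every corner of the simplex passes that test.

We return to the policy (1), with $\alpha<1$. Given $v$, write $g_j=h_v-h_j$ and $\bar g_j=h_v-\underline h_j\ge g_j$. For a path $\gamma=(v_0=v,v_1,\dots,v_k)$, set
$$Y_0=0,\qquad Y_l=\frac{g_{v_l}+\alpha Y_{l-1}}{1-\alpha},\qquad H(\gamma)=0\vee\max_{1\le l\le k}\frac{\bar g_{v_l}+Y_{l-1}}{1-\alpha}.$$
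We call $Y(\gamma)=Y_k$ the *value* of $\gamma$ and $H(\gamma)$ its *height*. With $\inf\emptyset=\infty$, the *depth* is
$$d(v)=\inf\{H(\gamma):\gamma\text{ starts at }v,\ Y(\gamma)<0\},\qquad d=\max_{v\notin D}d(v).\tag{9}$$
Informally, $e^{-\beta Y_l}$ is the weight, relative to $v$, that $v_l$ can build up from traffic along $\gamma$. A negative value means that $v$ is overtaken. The height measures the time needed for this, allowing for the worst initial estimates.

Call $\alpha\in[1/2,1)$ *exceptional* if some simple path $\gamma$ from some $v\notin D$ to some $j$ has $Y(\gamma)>0$ and $(1-2\alpha)Y(\gamma)=g_j$. There are only finitely many such $\alpha$. Indeed, put $\rho=\alpha/(1-\alpha)$ and $Q(\rho)=\sum_{l=1}^k\rho^{k-l}g_{v_l}$. Then $Y(\gamma)=(1+\rho)Q(\rho)$, so $Q\not\equiv0$. The equation becomes $(1-\rho)Q(\rho)=Q(0)$, which has finitely many roots.

The following lemma describes a trap.

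**Lemma 4.2.** *Let $v\notin D$ and $T\in(0,\infty]$. Suppose that $d(v)>T$ or $d(v)=\infty$. Then there are a connected set $U\ni v$ and a function $y:U\to[0,\infty)$ with $y_v=0$ that have the following properties. Here $y_j^*=\min_{i\in\mathcal N(j)\cap U}y_i$ and $r_j=y_j+y_j^*$.*

*(i) For $j\in U$, $y_j=g_j+\alpha r_j$ and $r_j\le T$.*

*(ii) If $T=\infty$, then $U=\mathcal V$. Otherwise $y_i+\bar g_j>(1-\alpha)T$ on every edge $(i,j)$ leaving $U$.*

*(iii) If $\alpha\ge1/2$ is not exceptional, then $y_j>0$ implies $y_j^*<y_j$.*

*Proof.* Let $A_H$ be the set of endpoints of paths from $v$ of height less than $H$. If $T=\infty$, take $H=\infty$. Otherwise take $H\in(T,d(v))$ such that $A_{H'}=A_H$ for all $H'\in(T,H]$. Call the paths from $v$ of height less than $H$ admissible. Their values are nonnegative. Let $U=A_H$, and let $y_j$ be the infimum of the values of admissible paths ending at $j$.

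Let $j\in U\setminus\{v\}$. The last step of an admissible path to $j$ shows that
$$y_j\ge\frac{g_j+\alpha y_j^*}{1-\alpha},\qquad \frac{\bar g_j+y_j^*}{1-\alpha}<H.$$
By the second inequality, admissible paths that end in $\mathcal N(j)$ with value close to $y_j^*$ can be extended to $j$. So the first inequality is an equality. This gives $y_j=g_j+\alpha r_j$ and $r_j=(g_j+y_j^*)/(1-\alpha)$. The second inequality holds with any $H'\in(T,H]$ in place of $H$, whence $r_j\le T$. The case $j=v$ is trivial, so (i) holds.

No admissible path leaves $U$. Hence $y_i+\bar g_j\ge(1-\alpha)H$ on edges leaving $U$, which proves (ii).

For (iii), note that $\rho\ge1$. Suppose an admissible path visits a vertex twice, with values $Y'$ and then $Y''$. If $Y''<Y'$, repeating the cycle does not raise the height and lowers the value by at least $Y'-Y''$ each time. This would produce an admissible path of negative value. Thus $Y''\ge Y'$, and erasing the cycle raises neither the height nor the final value. So $y_j$ is the value of a simple path. If $y_j^*=y_j>0$, then (i) gives $(1-2\alpha)y_j=g_j$, and $\alpha$ is exceptional. ∎

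We can now identify the critical cooling speed.

**Theorem 4.3.** *Let $0\le\alpha<1$.*

*(a) If $\liminf_n\log n/\beta(n)>d$, then for some nonrandom $\delta_0>0$,*
$$1-x_D(n)=O\big(e^{-\delta_0\beta(\lceil\sqrt n\rceil)}\big)\quad\text{a.s.}$$

*(b) Suppose that $\alpha$ is not exceptional and $\beta$ is regular with speed $c$. If $d=\infty$ or $cd>1$, then $\mathbb P(x_D(n)\to0)>0$.*

*Proof.* Part (b) is proved in Appendix III. For (a), let $\tau_*=\liminf\tau=\liminf\tau'$. Fix $v\notin D$ and a path $(v_0,\dots,v_k)$ from $v$ with negative value and height less than $\tau_*$. Put
$$Y_0'=\delta,\qquad Y_l'=\frac{g_{v_l}+\alpha(2\delta+Y_{l-1}')}{1-\alpha},\qquad H'=\delta\vee\max_l\frac{\bar g_{v_l}+2\delta+Y_{l-1}'}{1-\alpha}.$$
By continuity we can choose $\delta>0$ so that $H'<\tau_*$ and $Y_k'<-\delta$.

Suppose that $\Delta_v\ge ne^{-\delta\beta}$ in infinitely many epochs. We claim that along these epochs
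$$u_{v_l}\le2\delta+o(1),\qquad z_{v_l}\le Y_l'+o(1),\qquad 0\le l\le k.\tag{10}$$

First take $l=0$. By (4) and (5), $s_v\le u_v+z_v+z_v^*\le\delta$. Thus $S_v=e^{\beta(\tau-s_v)}\to\infty$, and so $-o(1)\le z_v\le\delta+o(1)$. Choose $a\in\mathcal N(v)$ with $z_a=z_v^*$. By (6) and then (5),
$$\delta\ge\min\{u_a+z_v+z_a,\ \tau'\}-o(1)\ge\min\{z_v-z_a,\ \tau'\}-o(1).$$
Since $\delta<\tau_*$, we get $z_a\ge z_v-\delta-o(1)$. Hence $u_v\le\delta-z_v-z_a\le2\delta+o(1)$.

Now assume (10) at $i=v_{l-1}$, and let $j=v_l$. Since $z_j\le\bar g_j+\alpha\tau$,
$$u_i+z_i+z_j\le(1-\alpha)H'+\alpha\tau+o(1).$$
The right side stays below $\tau'$ by a positive margin, because $\tau'/\tau\to1$ and $H'<\tau_*$. So (6) forces $u_j\le u_i+o(1)\le2\delta+o(1)$. Using $z_j^*\le z_i$ in (5), we obtain
$$(1-\alpha)s_j\le2\delta+Y_{l-1}'+h_v-\hat h_j+o(1).$$
In particular $s_j\le H'+o(1)$, so $S_j\to\infty$ and $\hat h_j\to h_j$. The same inequality now yields $z_j\le Y_l'+o(1)$. This proves (10).

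At $l=k$, (10) contradicts $u_j\ge-2z_j$. Hence $\Delta_v<ne^{-\delta\beta}$ in all late epochs. Now count the visits to $v$ up to an arbitrary large time $n$. Blocks starting before $\sqrt n$ contribute at most $2\sqrt n$. By (3), the other blocks contribute $O(ne^{-\delta\beta(\lceil\sqrt n\rceil)/2})$. This bound absorbs the first one because $\delta<\tau_*$. Summing over $v\notin D$ proves (a). ∎

The depth is not known to the agents. We therefore call a schedule *universal* for $\alpha$ if $x_D(n)\to1$ a.s. for every graph and all reward laws allowed in Section II.

**Theorem 4.4.**

*(a) If $0\le\alpha\le1/2$, every schedule with $\beta(n)=o(\log n)$ is universal.*

*(b) If $1/2<\alpha<1$, no regular schedule is universal. However, every schedule with $\beta(n)=o(\log n)$ and $\limsup_n\beta(2n)/\beta(n)=\infty$ is universal.*

*(c) If $\alpha\ge1$, no schedule is universal.*

For example, let $\beta(n)=k!$ when $(k+1)!\le\log n<(k+2)!$, and $\beta(n)=1$ initially. This single schedule is universal for every $\alpha\in[0,1)$.

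*Proof.* The negative statements are proved in Section VI.

For (a), follow a shortest path from $v\notin D$ to $D$, then repeat the loop at its endpoint. Since $\rho\le1$, we have $Y_l\le Y_{l-1}+g_{v_l}/(1-\alpha)$ as long as $Y_{l-1}\ge0$. As $g<0$ on $D$, the value eventually becomes negative. So $d<\infty$, and Theorem 4.3(a) applies.

For the positive part of (b), take the reference vertex $v$ in $D$ and let $3\kappa=\min_{j\notin D}g_j$. By Corollary 3.3, $\hat h_j\to h_j$ for all $j$. Suppose that $k$ is large and
$$x_D(2^k)\ge e^{-\kappa\beta(2^k)}.\tag{11}$$
In an epoch of the block $[2^k,2^{k+1})$, let $i$ minimize $z_i$. Then $-o(1)\le z_i\le\kappa+o(1)$, while $z_j\ge3\kappa-o(1)$ for $j\notin D$. Corollary 3.3 and (5) give $u_j\ge-2z_i-o(1)$. By (4),
$$\Delta_j\le ne^{-\beta(z_j-z_i-o(1))}\le ne^{-\kappa\beta},\qquad j\notin D.$$
By (3), the block contains $o(2^k)$ suboptimal choices. Thus $x_D(2^{k+1})\ge1/3$, and (11) holds for $k+1$. Consequently $x_D(n)\to1$ as soon as (11) holds for one sufficiently large $k$.

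A jump of the schedule supplies such a $k$. Let $C$ be as in Lemma 3.1. Choose a large $n$ with $\beta(2n)\ge(2C/\kappa)\beta(n)$, and take $2^k\in[2n,4n)$. Then
$$x_D(2^k)\ge\tfrac14e^{-C\beta(n)}\ge\tfrac14e^{-\kappa\beta(2^k)/2},$$
which implies (11). ∎

Below $\alpha=1/2$ we can also find the order of each frequency. Take $v\in D$ and define
$$\Phi(s)_j=g_j+\alpha s_j+\min_{k\in\mathcal N(j)}(g_k+\alpha s_k).$$
This map is monotone and $2\alpha$-Lipschitz in the maximum norm. For $\alpha<1/2$ it has a unique fixed point $s^\circ$.

**Theorem 4.5.** *If $0\le\alpha<1/2$ and $\beta$ is regular with speed zero, then a.s. $x_j(n)=e^{-(s_j^\circ+o(1))\beta(n)}$ for all $j$.*

*Proof.* Let $\underline s$ and $\overline s$ be the coordinatewise lower and upper limits of $s(n)$. They are finite by Lemma 3.1. Since $\hat h\to h$, we have $z\ge-o(1)$ and $z_j+z_j^*=\Phi(s)_j+o(1)$.

Since $x_D\to1$, in every late epoch some $z_i$ is $o(1)$. By (5) and Corollary 3.3, all $u_j\ge-o(1)$. So (3) applies to all late blocks whenever $0<a<\Phi(\underline s)_j$. Its bounds grow geometrically in $k$ by regularity, and summing them gives $\underline s_j\ge a$. Thus $\underline s\ge\Phi(\underline s)$.

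Each block has $O(\beta)$ epochs. In one of them, some $\Delta_i\ge ne^{-o(\beta)}$, and so $u_i\le o(1)$. By Corollary 3.3, all $u_j\le o(1)$ in that epoch, and (5) gives $s_j\le\Phi(\overline s)_j+o(1)$. This bound persists through the next block, because $S_j$ and $\beta$ are nondecreasing. Thus $\overline s\le\Phi(\overline s)$.

Iterating $\Phi$ yields $\overline s\le s^\circ\le\underline s$. ∎

## V. The unconstrained case

Let the graph be complete and $\alpha<1$. A path from $v$ with negative value must visit some $j$ with $h_j>h_v$. Its value just before the first such visit is nonnegative. The direct step from $v$ to $j$ already has negative value. Therefore
$$d=\frac1{1-\alpha}\,\max_{v\notin D}\ \min_{j:\,h_j>h_v}(h_v-\underline h_j)^+.$$
This is finite for every $\alpha<1$, so the transition at $1/2$ is caused by the graph constraints. With exact observations $d=0$, and every schedule $\beta(n)=O(\log n)$ succeeds. With noise, $d$ can be positive: under fast cooling, an object that was underestimated early may never be tried again.

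## VI. A three-node example

Consider the path $1-2-3$ with loops and exact observations. Take rewards above the floor, with
$$h_2=h_1-g,\qquad h_3=h_1+f,\qquad f,g>0.$$
Then $D=\{3\}$.

**The case $\alpha<1$.** Clearly $d(2)=0$. For $v=1$, put
$$y=\frac g{1-\alpha},\qquad \psi(t)=\frac{\alpha t-f}{1-\alpha},\qquad \alpha_0=\frac{g+f}{2g+f}.$$
Until the value of a path first becomes negative, it is at least $y$ at each visit to node 2. A step to node 3 replaces the value $t$ by $\psi(t)$.

If $\alpha<\alpha_0$, then $t-\psi(t)$ is bounded below by a positive constant on $[0,y]$. The path $1,2,3,3,\dots$ then reaches a negative value and has the least possible height. So
$$d=\max\{y,\ (y-f)/(1-\alpha)\}.$$

If $\alpha>\alpha_0$, then $\psi(t)>t$ for $t\ge y$. By induction all values at nodes 2 and 3 are at least $y$, and all values at node 1 are nonnegative. Hence $d=\infty$. The values $Y$ at nodes 2 and 3 satisfy $(1-2\alpha)Y<-f$, and nontrivial simple paths from node 2 have negative value. So $\alpha$ is not exceptional, and by Theorem 4.3(b) every regular schedule fails. Since $\alpha_0\downarrow1/2$ as $f/g\downarrow0$, this completes the proof of Theorem 4.4(b).

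**The case $\alpha\ge1$.** Take $f=g=1$ and any schedule. For large $N$, condition on $\xi(N)=1$ and $S_2(N),S_3(N)\le2$. This event has positive probability. Let $\sigma$ be the first $t>N$ with $\xi(t)=3$ or $S_2(t)>\sqrt t$.

For $N\le t<\sigma$ we have $S_1(t)\ge t/2$. So node 2 is chosen next with probability at most $2e^{-\beta(t)}t^{-1/2}$. On $G_N\cap\{\sigma<\infty\}$ this gives
$$S_2(\sigma)\le2+8e^{-\beta(N)}\sqrt\sigma+8\log\sigma\le\sqrt\sigma,$$
and therefore $\xi(\sigma)=3$. But node 3 is reached only through node 2, so
$$\mathbb P(\sigma<\infty,\ \xi(\sigma)=3)\le\sum_{t\ge N}2e^{-\beta(t)}t^{-1/2}\min\{1,\ 4e^{\beta(t+1)}/t\}.$$
The terms with $\beta(t+1)\le\beta(t)+1$ are $O(t^{-3/2})$. The other terms are dominated by a geometric series with sum $O(e^{-\beta(N)})$. Thus, for large $N$, $\sigma=\infty$ with positive probability. This proves Theorem 4.4(c).

## Appendix I

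**Proof of Lemma 2.1.** Fix the left endpoint of $I$ and let the right endpoint increase. Then
$$\exp\big(M_{ij}-(e-1)\Lambda_{ij}\big)\qquad\text{and}\qquad\exp\big((1-e^{-1})\Lambda_{ij}-M_{ij}\big)$$
are supermartingales started at one. Since $e-1<2$ and $1-e^{-1}>1/2$, Markov's inequality shows that each inequality in (2) fails with probability at most $n^{-4}$. For each $n$ there are $O(m^2n^2)$ inequalities, and we sum over $n\ge N$. The last assertion follows because $G_N\subset G_{N+1}$. ∎

## Appendix II

**Proof of Theorem 4.1.** Let $|j|$ be the graph distance from $v$ to $j$, called the level of $j$. Put $F_k(n)=n\varepsilon(n)^k$. The hypotheses give $F_k(2n)/F_k(n)\to2$ and $F_k(n)=n^{1-o(1)}$.

Under (8), every finite path has positive probability, whatever the table. Using the loops, for large $N$ we can therefore condition on a history with $S_j(N)=\lceil F_{|j|}(N)\rceil$ for all $j\ne v$. By the strong law, we can also restrict to a set of tables of positive probability on which $\mu_j/2\le\hat\mu_j(n)\le2\mu_j$ for all $j$ and all $n\ge N$.

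Let $A>2$ be a constant depending only on $m$, to be fixed below. Let $\sigma$ be the first $n\ge N$ at which some ratio $S_j(n)/F_{|j|}(n)$ lies outside $[1/A,A]$.

Call a step *inward* if it lowers the level or is the loop at $v$. Before $\sigma$, the probability of a step that is not inward is at most
$$\varepsilon(n)+m\big(CA^2\varepsilon(n)\big)^{\alpha(n)}\le2\varepsilon(n).$$
Here $C=4\max\mu_i/\min\mu_i$ and $N$ is large. Also, every step along an edge has probability at least $\varepsilon(n)/m$.

Work on $G_N$. Consider $[n,2n)\cap[N,\sigma)$ with $n=2^qN$, and let $L_k$ be the time spent at level $k$ in this interval. The numbers of steps from level $k$ to level $k-1$ and from level $k-1$ to level $k$ differ by at most one. By (2),
$$L_k/4\le4\varepsilon(n)L_{k-1}+O(\log n),\qquad\text{so}\qquad L_k\le2\cdot16^mF_k(n).$$
If $2n\le\sigma$, it follows that $v$ is visited at least $n/2$ times in the interval. Moreover, by (2), the numbers of visits in the interval satisfy $\Delta_j\ge\varepsilon(n)\Delta_i/(4m)-O(\log n)$ on every edge $(i,j)$. Following a shortest path from $v$ gives
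$$\Delta_j\ge\tfrac14(4m)^{-m}F_{|j|}(n).$$

Suppose $\sigma<\infty$. Summing the geometrically growing upper bounds gives $S_j(\sigma)\le C_mF_{|j|}(\sigma)$. The last complete interval, or the initial count if there is none, gives $S_j(\sigma)\ge F_{|j|}(\sigma)/C_m$. The constant $C_m$ does not depend on $A$. Taking $A>C_m$, and then $N$ large, contradicts the definition of $\sigma$.

So $\sigma=\infty$ on $G_N$, and there $x_j(n)\le A\varepsilon(n)\to0$ for all $j\ne v$. ∎

## Appendix III

**Proof of Theorem 4.3(b).** Put $T=1/c$, with $1/0=\infty$, so that $\tau,\tau'\to T$. Choose $v\notin D$ with $d(v)=d$, and take $U,y,r$ from Lemma 4.2. Let $Z=\{j\in U:y_j=0\}$. On $Z$ we have $r_j=g_j=0$, so $Z\cap D=\emptyset$. We show that the frequencies concentrate on $Z$ with positive probability.

**Step 1: a barrier.** For $\alpha<1/2$, let $\phi_j=\mathbb I\{y_j>0\}$. For $\alpha\ge1/2$, let $\phi_j=y_j^q$ with $q$ large. In both cases $(1-\alpha)\phi_j>\alpha\phi_i$ whenever $j\in U\setminus Z$ and $y_i=y_j^*$. In the second case this uses Lemma 4.2(iii).

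For small $\delta>0$, define
$$b_j=r_j-\delta\phi_j,\quad \tilde y_j=g_j+\alpha b_j\quad(j\in U),\qquad\qquad \tilde y_j=\bar g_j+\alpha T\quad(j\notin U).$$
Then $b_j=0$ on $Z$ and $0<b_j<T$ on $U\setminus Z$. For neighbours $i,j\in U$,
$$\tilde y_i+\tilde y_j-b_j=y_i-y_j^*+\delta\big((1-\alpha)\phi_j-\alpha\phi_i\big).$$
Together with Lemma 4.2(ii), this lets us fix $\delta,\kappa>0$ such that
$$\tilde y_i+\tilde y_j\ge T+\kappa\quad\text{on edges leaving }U,\tag{12}$$
$$\tilde y_i+\tilde y_j\ge b_j+\kappa\quad\text{for }j\in U\setminus Z,\ i\in\mathcal N(j).\tag{13}$$

**Step 2: the initial history.** Fix $b$ with $\max_jb_j<b<T$. Let $N$ be a large power of two and put $K=\lceil Ne^{-b\beta(N)}\rceil$. Then $K\to\infty$ and $K=o(N)$.

Prescribe the following history. The walk goes to $v$ by a simple path. It then tours $U$, using loops until each vertex of $U\setminus\{v\}$ has count $K$. Finally it waits at $v$ until time $N$. Counts outside $U$ are at most 2. This history has positive probability for every table.

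By the strong law and independence, there are $\eta_N\to0$ for which the tables with the following two properties have positive probability:

- For $j\in U$, every estimate $\hat h_j$ based on at least $K$ samples is within $\eta_N$ of $h_j$.
- For $j\notin U$, $\hat h_j(N)\le\underline h_j+\eta_N$.

Condition on such a table and on the prescribed history. Let $\sigma$ be the first $t\ge N$ at which $\xi(t)\notin U$, or at which
$$S_j(t)>F_j(t):=te^{-b_j\beta(t)}\quad\text{for some }j\in U\setminus Z.$$
We consider the epochs of $[N,\sigma)$, truncating the last one. From now on $o(1)$ refers to $N\to\infty$, uniformly over these epochs. On $G_N$ the assumptions of Section III hold with $B$ independent of $N$. By construction,
$$z_j\ge\tilde y_j-o(1)\quad\text{for all }j\in\mathcal V.\tag{14}$$

**Step 3: very unlikely steps do not occur.** This step is needed only when $c>0$. Let $n_1=N<n_2<\cdots$ be the starting times of the epochs. They are stopping times, and $k\le C\log n_k$ for a nonrandom $C$.

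Consider the transitions $i\to j$ made at times $t$ of the $k$th epoch for which $\Lambda_{ij}([n_k,t])\le(\log n_k)^{-2}$. Their expected number, given the past at time $n_k$, is at most $(\log n_k)^{-2}$. So the probability that any such transition ever occurs is at most
$$m^2\sum_k\min\{(\log N)^{-2},\ C^2k^{-2}\}=o(1).$$

We work on the event that $G_N$ holds and, if $c>0$, that no such transition occurs. Its probability is $1-o(1)$. When $c>0$, (7) shows that on this event
$$M_{ij}\ge1\text{ in an epoch}\ \Longrightarrow\ u_i+z_i+z_j\le T+o(1)\text{ in that epoch}.\tag{15}$$

**Step 4: $u_j\ge-o(1)$ for all $j$ in every epoch.** Let the epoch $I$ start at time $n$, and let $a$ be a most visited vertex at that time. Since $n<\sigma$, we have $a\in Z$. Let $t_a\le n$ be the time of the last visit to $a$. Then $t_a\ge S_a(t_a)\ge n/m$. Also $t_a\ge N$, because either $a=v=\xi(N)$ or $S_a(N)=o(N)$.

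Put $W=[t_a,\max I]$. Every epoch meeting $W$ starts in $[n/(2m),n]$, with $S_a\ge n/(2m)$. In all these epochs $z_a=o(1)$, and so $u_a\ge-o(1)$ by (5). If $c=0$, Corollary 3.3 completes the step.

Let $c>0$. Between an epoch meeting $W$ and a later such epoch, each $z_j$ increases by at most $o(1)$. This holds because $S_j$ and $\beta$ are nondecreasing, time changes by a bounded factor, and the estimates change by $o(1)$.

For each $j$ visited in $W$, let $t_j$ be its first visit in $W$. We show, by induction in the order of these times, that $u_j\ge-o(1)$ in every epoch meeting $[t_j,\max I]$. This is known for $j=a$. For $j\ne a$, let $i=\xi(t_j-1)$. In the epoch containing $t_j-1$, the induction hypothesis and (15) give $z_i+z_j\le T+o(1)$. This bound persists in the later epochs up to $I$. In each of these epochs, (6) gives
$$u_j\ge\min\{u_i,\ \tau'-z_i-z_j\}-o(1)\ge-o(1).$$
The induction has at most $m$ stages, so the errors remain uniform. Vertices not visited in $I$ have $u_j=\infty$ there.

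**Step 5: the barrier is never crossed.** Suppose $\sigma<\infty$. By Step 4, (12) and (14), a step out of $U$ would contradict (15). When $c=0$ there is no such step, since $U=\mathcal V$.

For $j\in U\setminus Z$, Step 4 together with (4), (13) and (14) gives $\Delta_j\le ne^{-(b_j+\kappa/2)\beta}$ in every epoch. By (3), the block starting at $2^k$ contains $o(F_j(2^k))$ visits to $j$ before $\sigma$. By regularity, $F_j$ varies by a bounded factor on each block, and
$$F_j(2t)/F_j(t)\to2^{1-cb_j}>1.$$
Since $S_j(N)=o(F_j(N))$, summing over blocks gives $S_j(\sigma)=o(F_j(\sigma))$. For large $N$, this contradicts the definition of $\sigma$.

Thus $\sigma=\infty$ with positive probability. On this event $x_j(n)\to0$ for every $j\notin Z$, and in particular $x_D(n)\to0$. ∎
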